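\documentclass[12pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\xhdr}[1]{\vspace{1.5mm}\noindent{\bf #1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Core Structure and Tight Containment of Planted Vertex Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a network is recorded by monitoring a set of $k$ \emph{core nodes}, the core is a vertex cover of the resulting graph. Benson and Kleinberg showed that an unlabeled core that is a minimal cover can be confined to $O(k^2)$ nodes, and that knowledge of the edges inside the core reduces this number. We determine how far the reduction can go.

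For a graph $H$, let $\beta(H)$ be the largest product of the size of an independent set and its number of non-neighbors. Suppose the core is a minimal cover known to induce a graph from a family closed under adding edges. We prove that the worst-case size of a set guaranteed to contain it is exactly the maximum of $|V(H)|+1+\beta(H)$ over the family. If a minimal core instead induces a random graph $G(k,p)$ with $kp(1-p)\to\infty$, and an adversary chooses the rest of the network, then the optimal size for containment with high probability is asymptotic to $(1+\max_j j(1-p)^j)k$. At $p=1/2$ this is $3k/2$, whereas the union of all minimal covers of size at most $k$, on which the earlier guarantee rests, can have order $k\log k$. Both optimal sizes can be achieved in polynomial time to within any fixed factor greater than one.
\end{abstract}

\maketitle

\section{Unlabeled cores, side information, and containment}

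Many networks are observed through a small group of participants. An email corpus is assembled from a few mailboxes, and a call log comes from the subscribers of one carrier. The observed participants form a \emph{core}, everyone else who appears in the records forms a \emph{fringe}, and no edge between two fringe nodes is ever seen. Benson and Kleinberg~\cite{BK} asked what can be learned about the core once its labels are lost. Because the core touches every edge, this is a \emph{planted vertex cover} problem. Using bounds of Damaschke and Molokov~\cite{Dam,DM}, they showed that a core that is a minimal cover with at most $k$ nodes can be confined to $O(k^2)$ candidates, however large the fringe may be.

The quadratic bound is tight, but in the standard example the core has no internal edges at all. Colleagues or members of an organization usually do communicate with one another, and an analyst may know this without knowing who they are. Benson and Kleinberg gave two examples in which such side information helps. If the core is a clique, then $3k$ candidates suffice. If it is an Erd\H{o}s-R\'enyi graph of constant density, as in a stochastic block model, then $O(k\log k)$ suffice with high probability.\footnote{Theorem 2 of~\cite{BK} is stated for block models with $O(k)$ nodes in total. The proof of the underlying Lemma 3 of~\cite{BK} uses only the randomness inside the core, so it applies to an arbitrary fringe. We compare against this stronger form.}

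Both results bound the set $U(k)$, the union of all minimal covers of size at most $k$, through the independence number of the core. The later extension to hypergraphs~\cite{AKB} follows the same route, while other work on the block model studies the time needed to find some small cover~\cite{KNS}. There is also a classical literature on unions and intersections of \emph{minimum} covers~\cite{BGL,CC,Hajnal}. To our knowledge, the bounds of~\cite{BK,DM} have remained the best for containing a structured core with an arbitrary fringe.

\xhdr{An exact measure of ambiguity.}
We show that the value of side information is governed by a different parameter. For an independent set $J$ in a graph $H$, let $L_H(J)$ be the set of nodes outside $J$ that have no neighbor in $J$. Define
\begin{equation}\label{eq:phi}
\beta(H)=\max_{J\text{ independent}}|J|\cdot|L_H(J)|,
\qquad
\Phi(H)=|V(H)|+1+\beta(H).
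\end{equation}
Our main inequality (Theorem~\ref{thm:union}) says that every non-empty family $\cC$ of minimal vertex covers of a graph $G$ satisfies
\[
\Bigl|\bigcup_{C\in\cC}C\Bigr|\le\max_{C\in\cC}\Phi(G[C]).
\]
We match it with a construction that hides the core among decoys. Together they give the exact worst-case number of candidates for \emph{every} property of a minimal core that is preserved by adding edges (Theorem~\ref{thm:exact}). Such properties include connectivity, Hamiltonicity, and lower bounds on degree, density, or vertex expansion. For example, if each of the $k$ core nodes has at least $k-\sqrt{k}$ neighbors in the core, then the earlier method gives about $k^{3/2}$ candidates, and the true answer is about $5k/4$.

The same tools settle the case of a minimal core drawn from $G(k,p)$ with an adversarial fringe. When $kp(1-p)\to\infty$, the optimal number of candidates is asymptotic to $(1+\gamma(p))k$, where $\gamma(p)$ is the maximum of $j(1-p)^j$ over integers $j\ge1$ (Theorem~\ref{thm:random}). The lower bound holds for randomized algorithms with unlimited running time. For constant $p$, this removes the logarithm from the earlier guarantee. We also show that no better analysis of $U(k)$ could have removed it (Proposition~\ref{prop:Uk}).

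Finally, one ranking of the nodes, computed without any side information, places every minimal cover $C$ in its first $\Phi(G[C])$ positions. The side information only tells the analyst where to stop reading. For each fixed $\varepsilon>0$, we achieve this guarantee up to a factor $1+\varepsilon$ in polynomial time (Theorem~\ref{thm:alg}).

\section{Exact containment from known core structure}\label{sec:exact}

All graphs are finite, simple, and undirected. We write $N(X)$ for the set of nodes with a neighbor in $X$, and $\alpha(H)$ for the independence number of $H$. We are given a graph $G=(V,E)$ with an unknown vertex cover $C$, and we call $G[C]$ the \emph{core graph}. As in~\cite{BK}, we assume that $C$ is minimal. Equivalently, each node of $C$ has a neighbor outside $C$.

\subsection{Formalizing side information}

Let $\cP$ be a non-empty family of graphs, closed under isomorphism, each with between $1$ and $k$ nodes. If we know that $G[C]\in\cP$, then a set is guaranteed to contain $C$ precisely when it contains every minimal cover whose core graph is in $\cP$. Let $f(\cP)$ be the largest size of the union of these covers, over all graphs $G$.

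\begin{question}\label{q:f}
What is $f(\cP)$?
\end{question}

The previous approach uses the following result.

\begin{lemma}[{\cite[Theorem 12]{DM}}]\label{lem:DM}
If the minimum vertex cover size of $G$ is $k^*\le k$, then $|U(k)|\le(k-k^*+2)k^*$.
\end{lemma}

A core graph $H$ on $k$ nodes forces $k^*\ge k-\alpha(H)$, and so $|U(k)|\le(\alpha(H)+2)k$. However, this counts covers that our side information has already ruled out. To count only the others, we use the parameters in~\eqref{eq:phi}.

\begin{observation}\label{obs:mono}
Neither adding an edge nor deleting a node can increase $\beta$. In particular, deleting a node decreases $\Phi$ by at least $1$. Furthermore, $\beta(H)\ge\lfloor\alpha(H)^2/4\rfloor$.
\end{observation}

Indeed, a set that is independent after either operation was independent before it, with at least as many non-neighbors. For the last claim, take $J$ to be half of a maximum independent set.

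\subsection{Hiding a core among decoys}

All of our lower bounds on containment come from one construction, which generalizes the disjoint stars in~\cite{BK}. Let $H^+$ be a graph on $h+1$ nodes, and let $J$ be a non-empty independent set for which $L=L_{H^+}(J)$ has at least two nodes. The \emph{decoy graph} $G(H^+,J)$ starts from the subgraph of $H^+$ induced on $B=V(H^+)-J$. For each $u\in L$, we add a new copy $J_u$ of the set $J$. We join each node of $J_u$ to the neighbors of its original in $H^+$, and also to $u$. Put
\[
C_u=(B-\{u\})\cup J_u .
\]

\begin{lemma}\label{lem:decoy}
For each $u\in L$, the set $C_u$ is a minimal vertex cover of $G(H^+,J)$, and it induces a copy of $H^+-u$. The union of any $t\ge2$ of these covers has exactly $h+1+(t-1)|J|$ nodes.
\end{lemma}
\begin{proof}
The complement of $C_u$ consists of $u$ and the sets $J_v$ with $v\ne u$. It is independent because $u$ has no neighbor in $J$, so $C_u$ is a cover.

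Every node of $C_u$ has a neighbor in this complement. The nodes of $J_u$ are adjacent to $u$. Each $v\in L-\{u\}$ is adjacent to the nodes of $J_v$. Each node of $B-L$ has a neighbor in every copy of $J$, and there is a copy other than $J_u$.

Identifying $J_u$ with $J$ gives the isomorphism. Finally, the union of $t\ge2$ covers consists of $B$ and $t$ disjoint copies of $J$.
\end{proof}

\subsection{The union of a family of minimal vertex covers}

We now show that no graph is more ambiguous than this construction suggests. The first step bounds $\beta$ from below in terms of degrees.

\begin{lemma}\label{lem:degrees}
Let $T$ be an independent set in a graph $H$, let $M=|V(H)-T|$, and let $c_v$ be the degree of $v$ in $H$. Then
\[
\beta(H)\ge\sum_{v\in T}\frac{M-c_v}{c_v+1}.
\]
\end{lemma}
\begin{proof}
We may assume that $T=\{1,\dots,t\}$ is non-empty and that $c_1\le\dots\le c_t\le M$. Put $z_i=(M+1)/(c_i+1)$, so that the $i$th term of the sum is $z_i-1$. Since $z_1\ge1$, there is a largest index $a$ with $z_a\ge a$. Then $z_i\ge a$ for $i\le a$, and $z_i\le z_{a+1}<a+1$ for $i>a$.

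Let $J=\{1,\dots,a\}$. The set $L_H(J)$ contains the other $t-a$ nodes of $T$, together with at least $M-\sum_{i\le a}c_i$ nodes outside $T$. Hence
\[
\beta(H)\ge a\Bigl(M-\sum_{i\le a}c_i+t-a\Bigr)=\sum_{i\le a}(M-ac_i)+\sum_{i>a}a .
\]
For $i\le a$ we have $M-ac_i\ge M-z_ic_i=z_i-1$, and for $i>a$ we have $a>z_i-1$.
\end{proof}

Next, we relate this sum to the fringe. Fix an independent set $I$ in a graph $G$ without isolated nodes. Define the \emph{weight} of a set of nodes $X$, with respect to $I$, by
\[
w(X)=\sum_{v\in X\cap I}\frac1{\deg_G(v)} .
\]
If each node of $I$ divides one unit equally among its neighbors, then node $u$ receives $w(N(u))$.

\begin{lemma}\label{lem:load}
Let $C$ be a minimal vertex cover of $G$ such that $w(N(u))\le w(C)$ for every node $u$.
\begin{itemize}
\item[(a)] We have $|I-C|\le\beta(G[C])$.
\item[(b)] If some $x\in C-I$ has no neighbor in $C\cup I$, then $|I-C|+|C-I|\le\beta(G[C])+1$.
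\end{itemize}
\end{lemma}
\begin{proof}
Let $T=C\cap I$. Let $R=C-I$ in case (a) and $R=C-I-\{x\}$ in case (b), and put $M=|R|$. A node of $I-C$ has all of its neighbors in $R$. A node $v\in T$ has exactly $c_v$ neighbors in $R$, where $c_v$ is its degree in $G[C]$. Counting what the nodes of $R$ receive gives
\[
|I-C|+\sum_{v\in T}\frac{c_v}{\deg_G(v)}=\sum_{u\in R}w(N(u))\le M\,w(C)=\sum_{v\in T}\frac{M}{\deg_G(v)} .
\]
By minimality, $\deg_G(v)\ge c_v+1$ for $v\in T$. Since also $c_v\le M$, we obtain
\[
|I-C|\le\sum_{v\in T}\frac{M-c_v}{c_v+1}.
\]
For (a), apply Lemma~\ref{lem:degrees} to $T$ in $G[C]$. For (b), apply it to $T\cup\{x\}$. The node $x$ has degree zero in $G[C]$, so it contributes an additional $M=|C-I|-1$.
\end{proof}

It remains to find a cover and a set $I$ to which part (b) applies. We pass to an irredundant subfamily and use its private nodes, a standard step in set-pair arguments (see, e.g.,~\cite{Bol}). We then take $I$ to be the complement of a suitable maximal matching.

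\begin{theorem}\label{thm:union}
For every non-empty family $\cC$ of minimal vertex covers of a graph $G$,
\[
\Bigl|\bigcup_{C\in\cC}C\Bigr|\le\max_{C\in\cC}\Phi(G[C]).
\]
\end{theorem}
\begin{proof}
Let $W$ be the union, and choose $C_1,\dots,C_m\in\cC$ with union $W$ and with $m$ as small as possible. The claim is immediate if $m\le1$, so assume $m\ge2$. Each $C_i$ has a node $x_i$ that lies in no other $C_j$. Since $C_i$ is minimal, $x_i$ has a neighbor $y_i\notin C_i$. Every other $C_j$ covers the edge $(x_i,y_i)$, and so contains $y_i$.

\emph{An auxiliary graph.}
Let $Z=C_1\cap\dots\cap C_m$, let $V'=W-Z$, and let $K_i=C_i-Z$. Every node of $V'$ lies in some $K_j$ and outside some other, and all the $x_i$ and $y_i$ belong to $V'$. Define a graph $G'$ on $V'$ by joining two distinct nodes whenever each of $K_1,\dots,K_m$ contains at least one of them. Then $G'$ contains $G[V']$, and each $K_i$ is a vertex cover of $G'$.

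A neighbor of $x_i$ in $G'$ must lie in every $K_j$ with $j\ne i$. Consequently,
\begin{equation}\label{eq:private}
\text{every neighbor of $x_i$ in $G'$ lies outside $K_i$ and is adjacent to all of $K_i$.}
\end{equation}
Applying this to $y_i$ shows that each $K_i$ is a minimal cover of $G'$. In particular, $G'$ has no isolated nodes.

\emph{The independent set.}
Some matching in $G'$ covers $x_1,\dots,x_m$. If $m=2$, take the edge $(x_1,x_2)$. If $m\ge3$, take the edges $(x_i,y_i)$. Their $2m$ endpoints are distinct because $x_i$ lies only in $K_i$, while $y_i$ lies in exactly the $m-1\ge2$ other covers. Extend this matching to a maximal matching of $G'$, and let $S$ be its set of endpoints. Then $I=V'-S$ is independent and contains no $x_i$. From now on, weights and neighborhoods are taken in $G'$, with respect to this $I$.

\emph{The cover.}
Choose $i$ to maximize $w(K_i)$. Any node $u\in V'$ lies outside some $K_j$. Thus $N(u)\subseteq K_j$, and $w(N(u))\le w(K_j)\le w(K_i)$.

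By~\eqref{eq:private}, the node $x_i$ has no neighbor in $K_i$. Suppose that it has a neighbor $v\in I$. Then $v$ is adjacent to all of $K_i$, so $K_i\cap I=\varnothing$ and $w(K_i)=0$. But $v$ belongs to some $K_j$, which then has positive weight, contradicting the choice of $i$. Therefore Lemma~\ref{lem:load}(b) applies to $K_i$ and $x_i$.

Since $K_i$ contains an endpoint of each matching edge, $|S-K_i|\le|S\cap K_i|=|K_i-I|$. It follows that
\[
|V'|=|K_i|+|I-K_i|+|S-K_i|\le|K_i|+1+\beta(G'[K_i])=\Phi(G'[K_i]).
\]
By Observation~\ref{obs:mono}, $\Phi(G'[K_i])\le\Phi(G[K_i])\le\Phi(G[C_i])-|Z|$. Hence $|W|\le\Phi(G[C_i])$.
\end{proof}

\subsection{The exact value of side information}

We can now answer Question~\ref{q:f} whenever $\cP$ is closed under adding edges.

\begin{theorem}\label{thm:exact}
We always have $f(\cP)\le\max_{H\in\cP}\Phi(H)$. If $\cP$ is closed under adding edges, then
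\[
f(\cP)=\max_{H\in\cP}\Phi(H).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:union}. For the lower bound, let $H\in\cP$ have $h$ nodes. If $H$ is complete, then $\Phi(H)=h+1$, and the complete graph on $h+1$ nodes attains this value.

Otherwise $\beta(H)>0$; let $J$ attain it. Form $H'\in\cP$ from $H$ by making $V(H)-J$ a clique. Form $H^+$ from $H'$ by adding a node $u_0$ whose neighborhood is $V(H)-J$. The nodes of $L=L_{H^+}(J)=L_H(J)\cup\{u_0\}$ all have the same closed neighborhood, so $H^+-u$ is isomorphic to $H'$ for every $u\in L$. By Lemma~\ref{lem:decoy}, the covers $C_u$ of $G(H^+,J)$ have core graphs in $\cP$, and their union has $h+1+|J|\,|L_H(J)|=\Phi(H)$ nodes.
\end{proof}

\begin{table}[tb]
\centering
\caption{The exact worst-case number of nodes needed to contain a minimal core with $k\ge3$ nodes. The first row was known from Lemma~\ref{lem:DM} and its tight examples.}
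\label{tab:values}
\begin{tabular}{ll}
\toprule
Knowledge of the core graph & $f(\cP)$\\
\midrule
none & $k+1+\lfloor k^2/4\rfloor$\\
minimum degree at least $\delta$, where $0\le\delta<k$ & $k+1+\lfloor (k-\delta)^2/4\rfloor$\\
has a Hamiltonian cycle & $k+1+\lfloor (k-1)^2/8\rfloor$\\
at most $\mu$ missing edges, where $0\le\mu<k$ & $k+1+\mu$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:values} gives some examples. To verify them, let $j=|J|$ and $\ell=|L_H(J)|$ both be positive. Minimum degree $\delta$ forces $j+\ell\le k-\delta$, and the bound is attained by joining a $\delta$-clique completely to an independent set. In a Hamiltonian graph, deleting $N(J)$ leaves at least $j+1$ components, so $|N(J)|\ge j+1$ and $\ell\le k-2j-1$. This is attained by joining $j$ independent nodes to the same $j+1$ nodes of a $(k-j)$-clique. In the last row $j\ell\le\mu$, with equality when all $\mu$ missing edges share a node.

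The sets that achieve these bounds can all be taken from a single ranking.

\begin{corollary}\label{cor:ranking}
The nodes of any graph $G$ can be ordered so that every minimal vertex cover $C$ lies in the first $\Phi(G[C])$ positions.
\end{corollary}
\begin{proof}
Score each node by the least value of $\Phi(G[C])$ over the minimal covers $C$ containing it, or by $\infty$ if there are none. Sort by increasing score. By Theorem~\ref{thm:union}, at most $t$ nodes have score at most $t$.
\end{proof}

\xhdr{Non-minimal cores.}
Any cover $C$ can be pruned to a minimal cover $C'$, and the pruning keeps every node with a fringe neighbor~\cite[proof of Proposition 1]{BK}. Since $\Phi(G[C'])\le\Phi(G[C])$, these nodes appear in the first $\Phi(G[C])$ positions even when $C$ is not minimal.

\section{Random cores with an adversarial fringe}\label{sec:random}

Now suppose that the core graph $H$ is drawn from $G(k,p)$, where $p=p(k)$. An adversary, who sees $H$ and may use randomness, adds any number of fringe nodes and core-fringe edges. The only requirement is that each core node gets a fringe neighbor. The algorithm receives the resulting graph with uniformly random node labels. This is a semi-random model in the spirit of Feige and Kilian~\cite{FK}. It includes the stochastic block model of~\cite{BK}, with any fringe size and density, conditioned on the core being minimal.

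\begin{question}
How small a set can contain $C$ with high probability against every adversary?
\end{question}

\subsection{The union of small covers is too large}

We first show that the $O(k\log k)$ bound is tight for the set $U(k)$. We use the classical fact that for fixed $p\in(0,1)$ and $b=1/(1-p)$, the independence number of $G(n,p)$ is $(2+o(1))\log_b n$ with high probability~\cite{BE}.

\begin{proposition}\label{prop:Uk}
Fix $p,\varepsilon\in(0,1)$. With high probability, $|U(k)|\le(2+\varepsilon)k\log_b k$ for every choice of the fringe. Some adversary achieves $|U(k)|\ge(2-\varepsilon)k\log_b k$ with high probability.
\end{proposition}
\begin{proof}
The first claim follows from $|U(k)|\le(\alpha(H)+2)k$. For the second, fix a set $R$ of $\lceil k/\ln k\rceil$ core nodes, and let $a=\lfloor(2-\varepsilon/2)\log_b k\rfloor$. Join one fringe node $z$ to all of $R$, and attach $a$ new leaves to each $u\in C-R$.

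For a fixed $u\in C-R$, with high probability the non-neighbors of $u$ in $R$ number $k^{1-o(1)}$ and contain an independent set $A$ of size $a$. In that case, replace $A\cup\{u\}$ in $C$ by $z$ and the leaves of $u$. The result is a cover of size $k$ that omits $u$. Any minimal cover inside it contains the leaves of $u$, so these leaves are in $U(k)$. By symmetry and Markov's inequality, with high probability this holds for all but $o(k)$ of the nodes $u$.
\end{proof}

\subsection{The optimal size}

Recall that $\gamma(p)=\max_{j\ge1}j(1-p)^j$. Comparing consecutive terms shows that the maximum is attained at $j=\lfloor1/p\rfloor$. Thus $\gamma(1/2)=1/2$, and $\gamma(p)\sim1/(ep)$ as $p\to0$.

\begin{lemma}\label{lem:betarandom}
If $kp\to\infty$, then $\Phi(H)\le(1+o(1))(1+\gamma(p))k$ with high probability.
\end{lemma}
\begin{proof}
Let $d=kp$ and $j_0=\lceil(3\ln d)/p\rceil+1$. For large $d$ we have $1/p\le j_0\le(4\ln d)/p\le k$. The number of sets with at most $j_0$ nodes is therefore at most $(ek/j_0)^{j_0}\le(ed)^{j_0}$. A set of size $j_0$ is independent with probability at most $e^{-pj_0(j_0-1)/2}\le d^{-3j_0/2}$. Hence $\alpha(H)<j_0$ with high probability.

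For a fixed set $J$, the number of nodes outside $J$ with no neighbor in $J$ is binomial, with at most $k$ trials and success probability $(1-p)^{|J|}$. By Hoeffding's inequality, it exceeds $k(1-p)^{|J|}+kd^{-1/3}$ with probability at most $\exp(-2kd^{-2/3})=\exp(-2d^{1/3}/p)$. Since $(ed)^{j_0}=\exp(O(\ln^2d)/p)$, with high probability this happens for no $J$ of size at most $j_0$. Then
\[
\beta(H)\le\gamma(p)k+j_0kd^{-1/3}=\gamma(p)k+o(k/p).
\]
It remains to note that $1+\gamma(p)\ge1/(4p)$. This is trivial for $p\ge1/4$. For smaller $p$, take $j=\lfloor1/(2p)\rfloor$, for which $(1-p)^j\ge1/2$.
\end{proof}

For the lower bound, we may no longer add edges to the core to make the decoys isomorphic. It is enough, though, that they be exchangeable. Steinhardt~\cite{Ste} used identically distributed decoys for semi-random planted clique, with a different construction.

\begin{theorem}\label{thm:random}
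Suppose that $kp(1-p)\to\infty$ in the model above.
\begin{itemize}
\item[(a)] With high probability, whatever the adversary does, $C$ lies in the first $(1+o(1))(1+\gamma(p))k$ positions of the ranking in Corollary~\ref{cor:ranking}.
\item[(b)] There is an adversary such that, for every fixed $\theta\in[0,1]$, any randomized algorithm that outputs at most $(1+\theta\gamma(p))k$ nodes contains $C$ with probability at most $\theta+o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Corollary~\ref{cor:ranking} and Lemma~\ref{lem:betarandom}. For part (b), let $d=kp$, $j=\lfloor1/p\rfloor$, and $\lambda=k(1-p)^j$, so that $\gamma(p)k=j\lambda$. We have $(1-p)^{j-1}\ge(1-p)^{1/p-1}\ge1/e$. In particular, $\lambda\ge k(1-p)/e\to\infty$.

\emph{The adversary.}
Fix a set $R$ of $r=\lceil k/\sqrt d\rceil=o(k)$ core nodes. Scan $R$ in a fixed order, accept each node that has no previously accepted neighbor, and stop once $j$ nodes are accepted. Each scanned node is accepted with conditional probability at least $1/e$. Comparing with a sum of $j$ geometric variables of mean $e$, Markov's inequality shows that the scan fails with probability at most $ej/r\le e/\sqrt d$. When it succeeds, it yields an independent set $J$ of size $j$ that depends only on $H[R]$.

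Form $H^+$ from $H$ by adding a node $u_0$, joined to no node of $J$ and to each other node independently with probability $p$. Let $Q=L_{H^+}(J)-R$, which contains $u_0$. If $|Q|\ge2$, the adversary produces $G(H^+,J)$, identifying the true core with $C_{u_0}$. This is allowed by Lemma~\ref{lem:decoy}, since $H^+-u_0=H$. If $|Q|=1$ or the scan fails, the adversary attaches one leaf to each core node.

Given $H[R]$ and a successful scan, $|Q|-1$ is binomial with parameters $k-r$ and $(1-p)^j$. Thus $|Q|=(1+o(1))\lambda$ with high probability.

\emph{The success probability.}
Condition on $H[R]$ and on $Q$, with a successful scan and $|Q|\ge2$. There are no edges between $Q$ and $J$. Every other pair with an endpoint in $Q$ is an edge with probability $p$, independently of all the remaining pairs. So the conditional law of $H^+$ is invariant under permutations of $Q$.

Such a permutation changes the decoy graph only by an isomorphism that permutes the covers $C_u$ accordingly, and the algorithm sees uniformly random labels. Therefore its output $D$ has the same conditional probability of containing $C_u$ for every $u\in Q$.

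Since $|D|\le k+\theta j\lambda$, Lemma~\ref{lem:decoy} shows that $D$ contains at most $1+\theta\lambda$ of these covers. The conditional probability that $D$ contains $C_{u_0}$ is thus at most $(1+\theta\lambda)/|Q|$. This is $\theta+o(1)$ outside an event of probability $o(1)$.
\end{proof}

In particular, for fixed $\varepsilon\in(0,1)$, a set of $(1-\varepsilon)(1+\gamma(p))k$ nodes misses part of the core with probability at least $\varepsilon-o(1)$. The constant in part (a) is therefore optimal.

\section{Ranking the nodes in polynomial time}\label{sec:alg}

The ranking in Corollary~\ref{cor:ranking} is defined through all minimal covers of $G$. We now obtain nearly the same guarantee efficiently, by choosing one node at a time.

Let $\Psi$ be a non-negative function on graphs that decreases by at least $1$ whenever a node is deleted. In a graph $G$ with $n$ nodes, none of them isolated, call $u$ a \emph{$\Psi$-pivot} if every minimal cover $C$ with $u\notin C$ has $\Psi(G[C])\ge n$.

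\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\mathrm{Rank}(G)$}\label{alg:rank}
$X\leftarrow$ the isolated nodes of $G$, in any order\;
$G_0\leftarrow G-X$\;
\lIf{$G_0$ has no nodes}{\Return $X$}
$u\leftarrow$ a $\Psi$-pivot of $G_0$\;
\Return $u$, followed by $\mathrm{Rank}(G_0-u)$, followed by $X$\;
\end{algorithm}
\medskip

\begin{lemma}\label{lem:peel}
If a $\Psi$-pivot is found at every step, then Algorithm~\ref{alg:rank} places every minimal vertex cover $C$ in the first $\Psi(G[C])$ positions.
\end{lemma}
\begin{proof}
We use induction on the number of nodes. A minimal cover contains no isolated node, so we may assume that $G_0$ is non-empty. If $u\notin C$, then all of $G_0$ lies in the first $\Psi(G[C])$ positions. If $u\in C$, then $C-\{u\}$ is a minimal cover of $G_0-u$. By induction, it lies in the first $\Psi(G[C])-1\ge0$ positions after $u$.
\end{proof}

We will choose as pivot a node that receives the most weight from an independent set $I$. The complement of any maximal matching is already a good choice of $I$. To get within a factor $1+\varepsilon$ of $\Phi$, we need $I$ to be almost as large as the fringe. This can be arranged when $\beta$ is small.

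\begin{lemma}\label{lem:findI}
Given an $n$-node graph $G$ and a positive integer $s$, we can find in time $n^{O(s^3)}$ an independent set $I$ such that $|I|\ge|V-C|-2n/s$ for every vertex cover $C$ with $\beta(G[C])\le n$.
\end{lemma}
\begin{proof}
For every pair of node sets $A,J$ with $|A|\le s^3$ and $|J|\le s$, form
\[
W=V-\bigl(N(A)\cup J\cup N(J)\bigr)
\]
and remove the endpoints of a maximal matching of $G[W]$. Return the largest of the resulting independent sets.

To analyze this, fix $C$ as in the statement and let $F=V-C$. Start with $A=J=\varnothing$, and repeat the following while $|W\cap C|>n/s$. If some node of $F$ has at least $n/s^3$ neighbors in $W\cap C$, add it to $A$. Otherwise there are fewer than $n^2/s^3$ edges between $F$ and $W\cap C$. Some node of $W\cap C$ then has fewer than $n/s^2$ neighbors in $F$, and we add it to $J$.

A step of the first kind removes at least $n/s^3$ nodes from $W$, none of them in $F$. So there are at most $s^3$ such steps. The set $J$ remains an independent subset of $C$, with $W\cap C\subseteq L_{G[C]}(J)$. Just before a step of the second kind we therefore have $|J|\,|W\cap C|\le n$, and so $|J|<s$. Hence there are at most $s$ such steps.

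At the end, $|F-W|\le n/s$ and $|W\cap C|\le n/s$. Each matching edge in $G[W]$ uses a node of $W\cap C$, so the matching removes at most $n/s$ further nodes of $F$.
\end{proof}

\begin{theorem}\label{thm:alg}
There are deterministic polynomial-time algorithms that, given only $G$, order its nodes so that every minimal vertex cover $C$ lies in
\begin{itemize}
\item[(a)] the first $2|C|+\beta(G[C])$ positions; or
\item[(b)] the first $(1+\varepsilon)\Phi(G[C])$ positions, for any fixed $\varepsilon>0$.
\end{itemize}
\end{theorem}
\begin{proof}
By Observation~\ref{obs:mono}, both bounds are valid choices of $\Psi$. By Lemma~\ref{lem:peel}, it suffices to find a pivot in a graph $G$ with $n$ nodes, none of them isolated.

Given an independent set $I$, let $u$ maximize $w(N(u))$. Consider a minimal cover $C$ with $u\notin C$, and write $H=G[C]$. Since $N(u)\subseteq C$, Lemma~\ref{lem:load}(a) applies and gives $|I-C|\le\beta(H)$.

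For (a), let $I$ be the set of nodes left unmatched by a maximal matching. At most $|C|$ matched nodes lie outside $C$. Thus $n\le2|C|+\beta(H)$, and $u$ is a pivot.

For (b), choose an integer $s\ge5$ with $(1-4/s)^{-1}\le1+\varepsilon$. If $n<s^2$, use exhaustive search. By Theorem~\ref{thm:union}, some node lies in no minimal cover with $\Phi<n$, and any neighbor of this node is a pivot.

If $n\ge s^2$, take $I$ from Lemma~\ref{lem:findI}, and let $u$, $C$, and $H$ be as above. When $\beta(H)>n$, we already have $\Phi(H)>n$. Otherwise Observation~\ref{obs:mono} gives $|I\cap C|\le\alpha(H)\le2\sqrt n+1\le2n/s+1$, and so
\[
n\le|C|+|I|+2n/s\le|C|+\beta(H)+1+4n/s=\Phi(H)+4n/s .
\]
Hence $n\le(1+\varepsilon)\Phi(H)$, and $u$ is a pivot.
\end{proof}

Part (b) brings the optimal sizes in Theorems~\ref{thm:exact} and~\ref{thm:random} within reach of polynomial time, up to any fixed factor greater than one, although the exponent is large. Part (a) uses only one maximal matching and one weight computation per step. It is already asymptotically optimal for random cores with $p\to0$ and $kp\to\infty$, because then $\gamma(p)\to\infty$.

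\section{Discussion}

One exchange accounts for the worst-case ambiguity of a minimal core in the settings we studied. An independent set $J$ in the core is traded for a copy of itself in the fringe, and each non-neighbor of $J$ can conceal one such copy. For every property closed under adding edges, counting these copies gives the exact limit on containment. For random cores with $kp(1-p)\to\infty$, it gives the limit asymptotically.

Several questions remain. We do not know whether the ranking of Corollary~\ref{cor:ranking} can be matched in polynomial time with no loss at all. For properties that are not closed under adding edges, such as planarity, we have only the upper bound. The lower bound in Theorem~\ref{thm:random} also depends on an adversarial fringe, and a core with a random fringe may be much easier to find. Finally, our results are theoretical. It would be useful to compare the ranking in Theorem~\ref{thm:alg}(a) with the heuristic of~\cite{BK} on measured networks.

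\end{document}
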